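# Characterizing the consistency of a kernel estimator constrained in mean and variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the densities for which the weighted kernel estimator of Mazo and Averyanov, which is forced to have mean zero and variance one, is consistent. For i.i.d. data, and under the usual conditions on the kernel and the bandwidth, $L^1$ consistency holds if and only if the density has mean zero and either variance one, or variance below one and an infinite fourth moment. For continuous densities the same condition characterizes pointwise consistency. When it fails, the limit is identified. For unimodal kernels and uniformly continuous densities with mean zero and variance one, we find the number of moments that guarantees uniform consistency: it is exactly $20/9$ for bandwidths of order $n^{-1/5}$. Under continuity assumptions, and provided that the current parameter estimates converge, we also treat the pseudo-samples used to fit copula mixture models.

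**Keywords:** kernel; moment constraints; consistency; heavy tails; copula; mixture model.

## 1 Introduction

In a location-scale model the unknown density is usually standardized to have mean zero and variance one. Its kernel estimate is not. Mazo and Averyanov [12] met this discrepancy in semiparametric copula mixture models. They removed it by giving the observations the nonnegative weights of least Euclidean norm that restore the two moments.

Their main theorem states that the resulting estimator is pointwise consistent. The density must be continuous and symmetric, with variance one and a finite fourth moment. The sample maximum must also have a limit law, with normalizing constants negligible against both $n^{1/4}$ and the inverse bandwidth. The general theory of kernel estimators under moment restrictions [13] does not use symmetry. Applied to a constraint on the variance, however, it still needs a finite fourth moment, and it assumes that the restrictions are true.

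For which densities is the estimator consistent? What does it estimate otherwise? We answer the first question with a necessary and sufficient condition, valid for i.i.d. data from an arbitrary density (Theorem 1). Symmetry, the fourth moment and the condition on the maximum can all be dropped. Even the variance need not equal one: it may be smaller, exactly when the fourth moment is infinite. We answer the second question with a deterministic limit theorem, which also applies to dependent data (Theorem 2).

Two further results follow, both for unimodal kernels. Theorem 3 shows that the weights can destroy the uniform consistency of the standard estimator, and gives the exact relation between moments and bandwidth that prevents this. Theorem 4 treats the randomly labelled pseudo-samples on which the algorithm of [12] computes the estimator, and which the theorem of [12] does not cover.

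Section 2 reviews earlier work and defines the estimator. Section 3 states the results for a generic density, and Section 4 turns to mixture models. Open problems and a summary are in Sections 5 and 6. All proofs are in the Appendix.

## 2 Weighted kernel estimators

### 2.1 A review of three lines of work

The first line concerns restrictions that are true. Chen [3] and Zhang [15] put empirical likelihood weights into the kernel estimator, and Hall and Presnell [10] proposed reweighting as a general way to impose constraints. Apart from [12], the closest result is due to Oryshchenko and Smith [13, Theorems 3.1 and 3.2]. They consider generalized empirical likelihood weights, including quadratic weights with no sign constraint, and they allow estimated residuals. They show that the weighted and standard estimators differ pointwise by $o_P(1)$. The moment functions must have a finite covariance matrix, which for $(x,x^2-1)$ means a finite fourth moment.

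The second line concerns restrictions that are false. Ghosh and Chaudhuri [9] study empirical likelihood under one false scalar restriction, with assumptions on the sample extremes. They show that an extreme observation receives an exceptionally large weight. The heavy-tailed case of Theorem 1 has a related cause.

The third line is variational. Duality for integral functionals under moment constraints is developed by Borwein and Lewis [2] and by Csiszár and Matúš [6]. The latter show that the function built from a dual solution need not satisfy the constraints. Our limit $g^*$ is such a function, and Proposition 1(a) is an elementary instance of their theory. To pass from the sample to the population we use the epi-convergence argument familiar from [4, 11]. The contribution of this paper is the characterization, the threshold and the convergence theorems obtained with these tools.

### 2.2 The estimator of interest

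**Assumption 1.** *The kernel $K$ is a bounded probability density with mean zero and variance one, and $|u|K(u)\to0$ as $|u|\to\infty$.*

Let $K_h(u)=K(u/h)/h$. Given $X_1,\dots,X_n$ and a bandwidth $h_n>0$, the standard and weighted estimators are

$$\bar g_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(X_i-x),\qquad \hat g_n(x)=\sum_{i=1}^n\hat p_{n,i}K_{h_n}(X_i-x).\tag{1}$$

As in [12], the vector $\hat{\mathbf p}_n$ minimizes $\|\mathbf p\|_2^2$ subject to

$$\mathbf p\ge\mathbf 0,\qquad \sum_ip_i=1,\qquad\sum_ip_iX_i=0,\qquad\sum_ip_iX_i^2=1-h_n^2.\tag{2}$$

When (2) is feasible the minimizer is unique, and $\hat g_n$ is a density with mean zero and variance one. Otherwise we set $\hat g_n=0$, so that nonexistence counts as a failure.

We use two classical facts. Suppose that the data are i.i.d. with density $g$, and that the nonrandom bandwidths satisfy $h_n\to0$ and $nh_n\to\infty$. Then $\bar g_n(x)\to g(x)$ in probability at every continuity point of $g$ [14], and $\|\bar g_n-g\|_1\to0$ almost surely [7]. For functions, $\|\cdot\|_r$ is the $L^r(\mathbf R)$ norm and $\|\cdot\|_\infty$ is the supremum norm.

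## 3 Consistency under moment constraints

### 3.1 A necessary and sufficient condition

Consider the following condition on a density $g$:

$$\int x^2g\le1,\qquad\int xg=0,\qquad\text{and}\qquad\Big(\int x^2g=1\ \text{ or }\ \int x^4g=\infty\Big).\tag{C}$$

**Theorem 1.** *Let Assumption 1 hold. Let $X_1,X_2,\dots$ be i.i.d. with an arbitrary density $g$, and let the nonrandom bandwidths satisfy $h_n\to0$ and $nh_n\to\infty$.*

*(i) If (C) holds, then almost surely (2) is feasible for all large $n$ and $\|\hat g_n-g\|_1\to0$. Moreover, $\hat g_n(x)\to g(x)$ in probability at every continuity point of $g$.*

*(ii) If (C) fails, then $\liminf_n\|\hat g_n-g\|_1>0$ almost surely. Moreover, $\hat g_n(x)\to g(x)$ in probability at no more than two continuity points with $g(x)>0$.*

*In particular, when $g$ is continuous, $\hat g_n$ is pointwise consistent if and only if (C) holds.*

Part (i) covers every density with mean zero and variance one. The proof in [12] shows that the constraint $\mathbf p\ge\mathbf 0$ is inactive with probability tending to one, and this is where the sample maximum enters. We work with a dual problem in which that constraint may stay active.

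### 3.2 The limit of the estimator

Let $P$ be the law with density $g$, and write $P\phi=\int\phi\,\mathrm dP$ and $t_+=\max(t,0)$. Let $\mathcal Q$ be the space of polynomials $q(x)=a+bx+cx^2$, with $\|q\|^2=a^2+b^2+c^2$. Define

$$\ell_h(q)=a+c(1-h^2),\qquad\ell=\ell_0,\qquad D(q)=\tfrac12Pq_+^2-\ell(q)\in(-\infty,\infty].\tag{3}$$

We call $g$ *admissible* if $\ell(q)<0$ for every nonzero $q\in\mathcal Q$ that is nonpositive on the support of $P$. This condition involves no moment of $g$. It holds whenever the support is $\mathbf R$, because $\ell(q)$ is the mean of $q$ under the standard Gaussian law.

**Proposition 1.** *(a) If $g$ is admissible, then $D$ has a unique minimizer $q_g$. The function $g^*=(q_g)_+\,g$ is a density with mean zero and variance at most one. The variance equals one if $\int x^4g<\infty$.*

*(b) Condition (C) holds if and only if $g$ is admissible and $q_g\equiv1$.*

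The next statement is deterministic, so it applies pathwise to random data and random bandwidths. The points $X_1,\dots,X_n$ may change with $n$, and $P_n$ denotes their empirical distribution.

**Theorem 2.** *Let Assumption 1 hold and let $h_n\to0$.*

*(i) Suppose that $g$ is admissible and that*

$$P_n\to P\ \text{weakly},\qquad P_n(q_g)_+^2\to P(q_g)_+^2.\tag{4}$$

*Then, for all large $n$, (2) is feasible and $\hat p_{n,i}=q_n(X_i)_+/n$, where $q_n\to q_g$ in $\mathcal Q$. For every compact set $J$,*

$$\sup_{x\in J}\frac{|\hat g_n(x)-q_g(x)_+\,\bar g_n(x)|}{1+\bar g_n(x)}\to0.\tag{5}$$

*If also $\|\bar g_n-g\|_1\to0$, then $\|\hat g_n-g^*\|_1\to0$.*

*(ii) Suppose that $g$ is not admissible and that all the $X_i$ lie in the support of $P$. There is a set of at most two points, depending only on $g$, such that $\hat g_n\to0$ uniformly on every compact set disjoint from it.*

By the ergodic theorem, (4) holds almost surely for every stationary ergodic sequence with admissible marginal density $g$. Under (C), the second half of (4) is automatic, so the sample moments need not converge. For example, the $L^1$ consistency in Theorem 1(i) survives when $o(n)$ observations are replaced by arbitrary values.

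The examples below are in the setting of Theorem 1. The last two limits are computed in Section A.1.

**Example 1.** *Let $g$ be a centered Student density with $\nu>2$ degrees of freedom, scaled to have variance $\sigma^2$. For $\nu>4$, the estimator is consistent if and only if $\sigma^2=1$. For $2<\nu\le4$, it is consistent if and only if $\sigma^2\le1$. With $h_n\propto n^{-1/5}$, the theorem of [12] covers only $\nu>5$ and $\sigma^2=1$.*

**Example 2.** *Let $g$ be centered Gaussian with variance $\sigma^2\in[1/3,1]$. The limit is*

$$g^*(x)=\Big\{1+\frac{(1-\sigma^2)(x^2-\sigma^2)}{2\sigma^4}\Big\}g(x).$$

**Example 3 (Counter-example).** *The standard Cauchy density is given in [12] as a case where the hypotheses fail. The conclusion fails too, since the limit is the compactly supported density*

$$g^*(x)=\frac{3(L^2-x^2)_+}{2L^3(1+x^2)},$$

*where $L\approx3.26$ solves $(1+L^2)\arctan L=L+L^3/3$.*

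### 3.3 Uniform consistency

By (5), under (C) the weights are harmless on compact sets. The situation on the whole line is different.

**Assumption 2.** *Assumption 1 holds and $K$ is unimodal, that is, each set $\{K>t\}$ is an interval.*

Let $\mathcal G_s$ be the class of uniformly continuous densities with mean zero, variance one and $\int|x|^sg<\infty$.

**Theorem 3.** *Let Assumption 2 hold and let the data be i.i.d. with density $g$. Let the nonrandom bandwidths satisfy $h_n\to0$ and $nh_n/\log n\to\infty$. Fix $2\le s<4$ and $2\le r\le\infty$, and put*

$$\rho_n=n^{2/s-1}h_n^{1/r-1/2}.$$

*(i) If $(\rho_n)$ is bounded, then $\|\hat g_n-g\|_r\to0$ almost surely for every $g\in\mathcal G_s$.*

*(ii) If $(\rho_n)$ is unbounded, there is a symmetric $g\in\mathcal G_s$ such that $\|\hat g_n-g\|_r\to\infty$ in probability along a subsequence.*

Thus $L^2$ consistency holds on all of $\mathcal G_2$, whereas for $r>2$ no such bandwidth sequence gives $L^r$ consistency on all of $\mathcal G_2$. If $h_n\propto n^{-1/5}$, uniform consistency holds on all of $\mathcal G_s$ if and only if $s\ge20/9$. The failure is caused by the weights, since $\bar g_n$ is consistent in all these norms on $\mathcal G_2$ (Section A.4).

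## 4 Estimation of the generators in mixture models

The model of [12] is $f=\sum_{z=1}^M\pi_zf_z$ on $\mathbf R^d$, with

$$f_z(y)=c_z\Big\{G_1\Big(\frac{y_1-\mu_{1,z}}{\sigma_{1,z}}\Big),\dots,G_d\Big(\frac{y_d-\mu_{d,z}}{\sigma_{d,z}}\Big);\theta_z\Big\}\prod_{j=1}^d\frac1{\sigma_{j,z}}g_j\Big(\frac{y_j-\mu_{j,z}}{\sigma_{j,z}}\Big).\tag{6}$$

Here $c_z$ is a copula density. The *generator* $g_j$ is a density with mean zero, variance one and distribution function $G_j$. We fix $j$ and omit it from the locations and scales.

Algorithm 2 of [12] updates $g_j$ by a device that originates in [1]. The current iterate supplies locations $\hat\mu_z$, scales $\hat\sigma_z>0$ and membership probabilities $\hat w_z(y)\ge0$ with $\sum_z\hat w_z=1$. Given these and the data $Y_1,\dots,Y_n$, independent labels are drawn, with $Z_i=z$ having probability $\hat w_z(Y_i)$. The update is $\hat g_n$ computed from the pseudo-sample

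$$X_i=(Y_{ij}-\hat\mu_{Z_i})/\hat\sigma_{Z_i},\qquad i=1,\dots,n.$$

These points are dependent, and their law is in general not standardized. The next assumption requires neither that the model be true nor that the current iterate be close to the truth. We write $\mathrm dy_{-j}$ for integration over all coordinates but the $j$-th.

**Assumption 3.** *The $Y_i$ are i.i.d. with a continuous density $f$, and $y_j\mapsto\int f\,\mathrm dy_{-j}$ is finite and continuous. Almost surely, $\hat\mu_z\to\mu_z$, $\hat\sigma_z\to\sigma_z>0$, and $\hat w_z\to w_z$ uniformly on compact subsets of $\Omega=\{f>0\}$. The limits are nonrandom and the $w_z$ are continuous on $\Omega$.*

Define a density $g^\circ$ by

$$\gamma_z(y_j)=\int w_zf\,\mathrm dy_{-j},\qquad g^\circ(x)=\sum_{z=1}^M\sigma_z\gamma_z(\mu_z+\sigma_zx).\tag{7}$$

**Theorem 4.** *Let Assumptions 2 and 3 hold. Let the bandwidth, which may depend on the data and the labels, satisfy $h_n\to0$ and $nh_n/\log n\to\infty$ almost surely. If $g^\circ$ is admissible, then almost surely $\hat g_n\to(g^\circ)^*$ in $L^1$ and uniformly on compact sets.*

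*In particular, suppose that $f$ follows the model, that $g_j$ is continuous, and that $\mu_z$, $\sigma_z$ and $w_z=\pi_zf_z/f$ are the true values. Then $g^\circ$ is admissible and the limit is $g_j$.*

The bandwidth used in [12] is $1.06An^{-1/5}$, where $A$ is the smaller of the standard deviation and the interquartile range divided by $1.34$. When computed from the pseudo-sample, it satisfies the conditions of Theorem 4 (Section A.5).

**Example 4.** *In (6), let the generators be continuous, and let $c_z(u;\theta)$ be jointly continuous in $u\in[0,1]^d$ and $\theta$, as for the Frank family. Suppose that the current parameter estimates are strongly consistent, and that the current generator estimates are densities converging almost surely to the true ones, uniformly on compact sets. By Scheffé's lemma their distribution functions converge uniformly. Hence the plug-in estimates of the $f_z$ converge uniformly on compact sets, Assumption 3 holds, and the update is strongly consistent.*

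## 5 Open problems

**Rates.** When the variance is below one and the fourth moment is infinite, Theorem 1 gives consistency but no rate. We do not know the exact dependence of the rate on the tails.

**Convergence of the algorithm.** Theorem 4 describes one update as $n\to\infty$. It does not address the behavior of the algorithm as the number of iterations grows, nor the identifiability of the model.

## 6 Summary

For i.i.d. data and the usual kernels and bandwidths, condition (C) characterizes the $L^1$ consistency of the constrained estimator, and its pointwise consistency when the density is continuous. For an admissible density, the limit is that density multiplied by the positive part of a quadratic polynomial. For unimodal kernels, we obtained the exact condition for $L^r$ consistency on the classes $\mathcal G_s$, for $r\ge2$ and $2\le s<4$. Under Assumption 3 we extended the convergence to the pseudo-samples of the mixture algorithm.

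## A Appendix

We often write $h$ for $h_n$. By Assumption 1, for each $\alpha>0$,

$$\tau_h(\alpha):=\sup_{|u|>\alpha}K_h(u)\le\frac1\alpha\sup_{|u|>\alpha/h}|u|K(u)\to0\qquad(h\to0).\tag{8}$$

### A.1 Computation of the limits in Examples 2 and 3

Suppose that $Pq_+^2<\infty$ and that $q_+g$ is a density with mean zero and variance one. Then $P\{q_+(v-q)\}=\ell(v-q)$ for all $v\in\mathcal Q$. Integrating the convexity inequality $\frac12v_+^2\ge\frac12q_+^2+q_+(v-q)$ gives $D(v)\ge D(q)$. Both densities are admissible, so such a $q$ equals $q_g$. It remains to check the moments.

In Example 2, the polynomial is nonnegative for $1/3\le\sigma^2\le1$. The moment identities follow from symmetry, $P(x^2-\sigma^2)=0$ and $P\{x^2(x^2-\sigma^2)\}=2\sigma^4$.

In Example 3, the stated function is even and satisfies $\int(1+x^2)g^*=2$ for every $L>0$. Also

$$\int g^*=\frac3{L^3}\{(1+L^2)\arctan L-L\}.$$

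This exceeds one at $L=3.25$ and is below one at $L=3.26$. Where it equals one, so does the variance. □

### A.2 Proof of Proposition 1

**Lemma 1.** *Let $\nu_k\to P$ weakly and $t_k\to0$, and put $F_k(v)=\frac12\nu_kv_+^2-\ell_{t_k}(v)$.*

*(a) If $v_k\to v$ in $\mathcal Q$, then $\liminf\nu_k(v_k)_+^2\ge Pv_+^2$, and hence $\liminf F_k(v_k)\ge D(v)$.*

*(b) If $g$ is admissible and $\|v_k\|\to\infty$, then $F_k(v_k)\to\infty$.*

*Proof of Lemma 1.* (a) Let $\psi$ be continuous and compactly supported, with $0\le\psi\le1$. Then $\psi(v_k)_+^2\to\psi v_+^2$ uniformly, so $\liminf\nu_k(v_k)_+^2\ge P(\psi v_+^2)$. Now let $\psi\uparrow1$.

(b) It suffices to consider subsequences along which $u_k=v_k/\|v_k\|$ converges to some $u\ne0$. We have

$$F_k(v_k)=\tfrac12\|v_k\|^2\nu_k(u_k)_+^2-\|v_k\|\ell_{t_k}(u_k).$$

If $Pu_+^2>0$, then by (a) the first term tends to infinity and dominates the second. If $Pu_+^2=0$, then $u\le0$ on the support of $P$. So $\ell_{t_k}(u_k)\to\ell(u)<0$, and again $F_k(v_k)\to\infty$. □

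*Proof of Proposition 1.* (a) Lemma 1 with $\nu_k=P$ and $t_k=0$ shows that $D$ is lower semicontinuous and tends to infinity with $\|q\|$. Since $D(0)=0$, there is a minimizer $q$, and $Pq_+^2<\infty$.

Let $v\in\mathcal Q$ satisfy $Pv_+^2<\infty$. The quotient $\{(q+tv)_+^2-q_+^2\}/(2t)$ is integrable for $t>0$, and by minimality its integral is at least $\ell(v)$. By convexity it decreases to $q_+v$ as $t\downarrow0$. Monotone convergence shows that $q_+v$ is integrable and

$$P(q_+v)\ge\ell(v).\tag{9}$$

Every $v=a+bx-x^2$ is bounded above, so (9) applies to it. The choice $a=b=0$ gives $P(q_+x^2)\le1$. For general $a$ and $b$ we then get

$$a(Pq_+-1)+b\,P(q_+x)\ge P(q_+x^2)-1,$$

which forces $Pq_+=1$ and $P(q_+x)=0$. If $Px^4<\infty$, we may also take $v=x^2$, and $P(q_+x^2)=1$ follows.

Let $\tilde q$ be another minimizer. By convexity, so is $(q+\tilde q)/2$. The midpoint inequality for $t\mapsto t_+^2$ is strict unless its two arguments have the same positive part. Hence $q_+=\tilde q_+$ $P$-almost everywhere. As $Pq_+=1$, the two polynomials agree on a set of positive Lebesgue measure, so they are equal.

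(b) If $g$ is admissible and $q_g\equiv1$, then $g^*=g$ and (a) gives (C).

Conversely, assume (C), and let $v=a+bx+cx^2$ satisfy $Pv_+^2<\infty$. Then

$$Pv-\ell(v)=c\,(Px^2-1)\ge0.$$

Indeed, either $Px^2=1$, or $Px^2<1$ and $Px^4=\infty$, in which case $c\le0$. If $v$ is nonzero and nonpositive on the support, it follows that $\ell(v)\le Pv<0$. So $g$ is admissible. Finally, $\frac12t_+^2\ge t-\frac12$ for all $t$. Hence, whenever $D(v)$ is finite,

$$D(v)\ge Pv-\tfrac12-\ell(v)\ge-\tfrac12=D(1).\qquad\square$$

### A.3 Proofs of Theorems 1 and 2

The equalities in (2) say that $\sum_ip_iv(X_i)=\ell_h(v)$ for every $v\in\mathcal Q$. Put $D_n(q)=\frac12P_nq_+^2-\ell_{h_n}(q)$.

**Lemma 2.** *If $q_n$ minimizes $D_n$, then (2) is feasible and $\hat p_{n,i}=q_n(X_i)_+/n$.*

*Proof of Lemma 2.* Let $p_i=q_n(X_i)_+/n$. The function $D_n$ is differentiable, and its derivative at $q_n$ in the direction $v$ is $\sum_ip_iv(X_i)-\ell_h(v)$. This vanishes, so $\mathbf p$ is feasible. For any feasible $\tilde{\mathbf p}$,

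$$n\sum_ip_i\tilde p_i\ge\sum_i\tilde p_iq_n(X_i)=\ell_h(q_n)=\sum_ip_iq_n(X_i)=n\|\mathbf p\|_2^2.$$

The Cauchy–Schwarz inequality gives $\|\tilde{\mathbf p}\|_2\ge\|\mathbf p\|_2$. □

*Proof of Theorem 2.* (i) There is a constant $R$ such that $D_n(v)>0=D_n(0)$ whenever $n\ge R$ and $\|v\|\ge R$. Otherwise we could find $n_k\to\infty$ and $\|v_k\|\to\infty$ with $D_{n_k}(v_k)\le0$, contrary to Lemma 1(b). So for large $n$ the continuous function $D_n$ has a minimizer $q_n$ with $\|q_n\|\le R$, and Lemma 2 applies.

If $q_n\to\tilde q$ along a subsequence, then Lemma 1(a) and (4) give, along that subsequence,

$$D(\tilde q)\le\liminf D_n(q_n)\le\lim D_n(q_g)=D(q_g).$$

Thus $\tilde q=q_g$, and $q_n\to q_g$.

For $\alpha>0$, let $\omega_n(\alpha)=\sup\{|q_n(y)-q_g(x)|:x\in J,\ |y-x|\le\alpha\}$. Split the sums in (1) according to whether $|X_i-x|\le\alpha$. Both sets of weights sum to one, so for $x\in J$,

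$$|\hat g_n(x)-q_g(x)_+\bar g_n(x)|\le\omega_n(\alpha)\,\bar g_n(x)+\{1+q_g(x)_+\}\,\tau_h(\alpha).$$

Letting $n\to\infty$ and then $\alpha\to0$ proves (5).

If $\|\bar g_n-g\|_1\to0$, integrating (5) gives $\int_J|\hat g_n-g^*|\to0$. Since $\hat g_n$ and $g^*$ are densities,

$$\|\hat g_n-g^*\|_1=2\int(g^*-\hat g_n)_+\le2\int_J|\hat g_n-g^*|+2\int_{\mathbf R\setminus J}g^*.$$

Let $n\to\infty$ and then $J\uparrow\mathbf R$.

(ii) There is a nonzero $v=a+bx+cx^2$ that is nonpositive on the support and has $\ell(v)\ge0$. Whenever (2) is feasible,

$$\sum_i\hat p_{n,i}|v(X_i)|=-\ell_h(v)=-\ell(v)+ch^2\le|c|h^2.$$

Let $J$ be a compact set containing no root of $v$. Choose $\alpha,\beta>0$ such that $|v|\ge\beta$ within distance $\alpha$ of $J$. Then

$$\sup_J\hat g_n\le\frac{\|K\|_\infty}h\cdot\frac{|c|h^2}\beta+\tau_h(\alpha)\to0.$$

The bound is trivial when (2) is infeasible. □

*Proof of Theorem 1.* Suppose first that $g$ is admissible. By the strong law of large numbers, (4) holds almost surely. Theorem 2(i) and the facts recalled in Section 2.2 show that, almost surely, (2) is eventually feasible and $\|\hat g_n-g^*\|_1\to0$. They also show that $\hat g_n(x)\to q_g(x)_+g(x)$ in probability at continuity points.

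By Proposition 1(b), this proves (i). If $g$ is admissible but (C) fails, then $q_g\not\equiv1$. So $q_g$ takes the value one at most twice, and (ii) follows.

If $g$ is not admissible, then (C) fails, and Theorem 2(ii) applies almost surely. It gives $\hat g_n(x)\to0$ for all but at most two $x$. By Fatou's lemma, $\liminf\|\hat g_n-g\|_1\ge1$. □

### A.4 Proof of Theorem 3

We need two lemmas. The first is a uniform-in-bandwidth law of large numbers of a known kind [8]. We prove it in the form required here.

**Lemma 3.** *Let Assumption 2 hold. Let $(X_i,A_i)$ be i.i.d., where $X_i$ has a density and $0\le A_i\le1$. Suppose that $\nu(B)=E[A_1\mathbf 1\{X_1\in B\}]$ has a continuous density $\gamma$. Then, almost surely, for all positive sequences with $t_n\to0$ and $nt_n/\log n\to\infty$,*

$$\frac1n\sum_iA_iK_{t_n}(X_i-x)\to\gamma(x)$$

*uniformly on compact sets. The convergence is uniform on $\mathbf R$ if $\gamma$ is uniformly continuous.*

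*Proof of Lemma 3.* Let $\nu_n(B)=n^{-1}\sum_iA_i\mathbf 1\{X_i\in B\}$. Cut the line into $n$ intervals, each of probability $1/n$ under the law of $X_1$. For a union $I$ of consecutive cells, Bernstein's inequality gives

$$|\nu_n(I)-\nu(I)|\le\sqrt{8\nu(I)\log n/n}+4\log n/n$$

outside an event of probability at most $2n^{-4}$. There are at most $n^2$ such unions. Every interval lies between two of them (the smaller possibly empty) whose $\nu$-measures differ by at most $2/n$. By the Borel–Cantelli lemma, almost surely for large $n$,

$$|\nu_n(I)-\nu(I)|\le\eta\,\nu(I)+\frac{C\log n}{\eta n}\tag{10}$$

for all intervals $I$ and all $\eta\in(0,1)$, with an absolute constant $C$.

Now write

$$K_t(y-x)=\frac1t\int_0^{\|K\|_\infty}\mathbf 1\{K((y-x)/t)>\lambda\}\,\mathrm d\lambda.\tag{11}$$

The sets in (11) are intervals in $y$. With $\gamma^t(x)=\int K_t(y-x)\gamma(y)\,\mathrm dy$, inequality (10) therefore gives, for all $x$ and $t$,

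$$\Big|\frac1n\sum_iA_iK_t(X_i-x)-\gamma^t(x)\Big|\le\eta\,\gamma^t(x)+\frac{C\|K\|_\infty\log n}{\eta nt}.$$

By Chebyshev's inequality for $K$,

$$|\gamma^t(x)-\gamma(x)|\le\sup_{|y-x|\le\alpha}|\gamma(y)-\gamma(x)|+\tau_t(\alpha)+\gamma(x)t^2/\alpha^2.$$

Take $t=t_n$, let $n\to\infty$, and then let $\alpha,\eta\to0$. For the last claim, note that a uniformly continuous integrable function is bounded. □

For the second lemma, write $\overline{X^k}=P_nx^k$ and put

$$e_i=n\hat p_{n,i}-1,\qquad\chi_n^2=\frac1n\sum_ie_i^2,\qquad\delta_n=1-h^2-\overline{X^2}.$$

**Lemma 4.** *In the setting of Theorem 2(i), suppose that $q_g\equiv1$, and write $v_n=q_n-1=a_n+b_nx+c_nx^2$. There is a constant $C$, depending only on $g$, such that for large $n$,*

$$\chi_n^2\le c_n\delta_n-b_n\overline X,\qquad\max(\chi_n,\|v_n\|)\le C(|\overline X|+|\delta_n|).\tag{12}$$

*Proof of Lemma 4.* Since $e_i=\max\{v_n(X_i),-1\}$, we have $e_i^2\le e_iv_n(X_i)$. Averaging gives

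$$\chi_n^2\le\ell_h(v_n)-P_nv_n=c_n\delta_n-b_n\overline X\le\|v_n\|(|\overline X|+|\delta_n|).$$

Fix a compact interval $J$ with $P(J)>0$. The quadratic forms $v\mapsto P_n(v^2\mathbf 1_J)$ on $\mathcal Q$ converge to the positive definite form $v\mapsto P(v^2\mathbf 1_J)$. Since $v_n\to0$, we eventually have $e_i=v_n(X_i)$ whenever $X_i\in J$. Hence $\chi_n\ge\kappa\|v_n\|$ for large $n$, with $\kappa>0$ depending only on $g$. The two inequalities together give (12). □

For $g\in\mathcal G_2$, Lemma 3 gives $\|\bar g_n-g\|_\infty\to0$ almost surely. Together with $L^1$ consistency, this gives $\|\bar g_n-g\|_r\to0$ almost surely for all $r\in[1,\infty]$. So it suffices to study $\hat g_n-\bar g_n$. Condition (C) holds, and Lemma 4 applies almost surely.

*Proof of Theorem 3(i).* By the Cauchy–Schwarz inequality,

$$|\hat g_n(x)-\bar g_n(x)|^2\le\bar g_n(x)\cdot\frac1n\sum_ie_i^2K_h(X_i-x).$$

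Take $L^{r/2}$ norms and use $\|K_h\|_{r/2}=h^{2/r-1}\|K\|_{r/2}$. This gives

$$\|\hat g_n-\bar g_n\|_r\le(\|\bar g_n\|_\infty\|K\|_{r/2})^{1/2}\,\chi_n\,h^{1/r-1/2}.$$

The Marcinkiewicz–Zygmund law [5] states that $n^{-1/\beta}\sum_{i\le n}\xi_i\to0$ almost surely for centered i.i.d. variables with $E|\xi_1|^\beta<\infty$, where $1\le\beta<2$. Apply it with $\beta=s/2$ to $X_i$ and to $X_i^2-1$. By (12), $\chi_n=o(n^{2/s-1})+O(h^2)$ almost surely. The last display is therefore $o(\rho_n)+O(h^{3/2})$, which tends to zero. □

*Proof of Theorem 3(ii).* We place part of the variance so far out that the sample misses it. The weights must then make up the deficit, and they do so by inflating a narrow bump.

*Step 1: the density.* Fix $k_0$ such that

$$\sum_{k\ge k_0}\{16\cdot2^{-k(1-s/4)}+81\cdot2^{-k}\}\le\tfrac12.$$

Put $n_{k_0-1}=k_0$. For $k\ge k_0$, put $N=2^kn_{k-1}$ and choose $n=n_k>n_{k-1}$ such that, with $h=h_n$,

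$$h\le N^{-8},\qquad nh\ge N^2,\qquad n^{2/s-1/2}\ge N^4,\qquad\rho_n\ge N^4.$$

This is possible because $s<4$ and $(\rho_n)$ is unbounded. Still omitting the index $k$, set

$$\eta=2^{-k},\qquad m=\eta h,\qquad T=m^{-1/4},\qquad\varepsilon=\eta n^{2/s-1}=\eta\rho_nh^{1/2-1/r}.$$

Since $\eta\ge1/N$,

$$T\ge N^2,\qquad nm\ge N,\qquad\varepsilon\ge N^3\max(n^{-1/2},h^2).\tag{13}$$

Let $S_k$ be the even function made of two isosceles triangular bumps, each of mass $m/2$, with bases $\pm[T-h,T+h]$. Define $H_k$ in the same way, with masses $\eta/(2n)$ and bases $\pm[n^{1/s},n^{1/s}+2]$. Both are bounded by $\eta$ and vanish on $[-1,1]$. Also

$$\int|x|^s(S_k+H_k)\le16m^{1-s/4}+81\eta.$$

Hence $\sum_k(S_k+H_k)$ converges uniformly, and its $s$-th absolute moment, its mass $A$ and its second moment $B$ are all at most $1/2$. Let $\varphi$ be $1-A$ times the centered Gaussian density with variance $(1-B)/(1-A)$. Then

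$$g=\varphi+\sum_{k\ge k_0}(S_k+H_k)$$

is symmetric and belongs to $\mathcal G_s$.

*Step 2: a sample of size $n=n_k$.* Regard $g$ as a mixture of these pieces. Call $H_k$, and all $S_l$ and $H_l$ with $l>k$, *hidden*. For $l>k$ we have $h_{n_l}\le1/n$ and $n_l>n$, so the hidden pieces have total mass at most $3\eta/n$. With probability at least $1-3\eta$, no observation comes from them.

Let $V_i=0$ if $X_i$ comes from a hidden piece, and $V_i=X_i$ otherwise. The $V_i$ are i.i.d. and centered, and $EV_1^2\le1-\int x^2H_k\le1-\varepsilon$. Since $\int x^4S_l\le16$ and $\int x^4H_l\le81\cdot2^{-l}n_l$,

$$EV_1^4\le\int x^4\varphi+16k+81n_{k-1}=o(N).$$

By the inequalities of Markov and Chebyshev, and because $nm\to\infty$, the following hold with probability tending to one as $k\to\infty$:

$$|\overline X|\le\frac N{\sqrt n},\quad\overline{X^2}\le1-\varepsilon+\frac N{\sqrt n},\quad\overline{X^4}\le N,\quad P_n([T-h,T+h])\ge\frac m4.\tag{14}$$

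So do the representation of the weights in Theorem 2(i) and the bounds (12). We work on the intersection of these events, with $k$ large.

*Step 3: the weights.* By (13) and (14), $\delta_n\ge\varepsilon/2$ and $|\overline X|\le2\delta_n/N^2$. Thus $\|v_n\|\le2C\delta_n$ by (12). The constraints give $\delta_n=n^{-1}\sum_ie_iX_i^2\le\chi_n\sqrt N$. With the first bound in (12), we obtain

$$\delta_n^2/N\le\chi_n^2\le c_n\delta_n+4C\delta_n^2/N^2,$$

so $c_n\ge\delta_n/(2N)$. For $x\ge T/2\ge N^2/2$, it follows that

$$v_n(x)\ge\delta_n\Big(\frac{x^2}{2N}-4Cx\Big)\ge\frac{\delta_nx^2}{4N}\ge\frac{\varepsilon T^2}{32N}.$$

This is a lower bound for $e_i$ whenever $X_i\ge T/2$.

*Step 4: the estimator.* Integrate $\hat g_n-\bar g_n=n^{-1}\sum_ie_iK_h(X_i-\cdot)$ over $I=[T-3h,T+3h]$. Observations below $T/2$ have $e_i\ge-1$ and lie at distance more than one from $I$. All other observations contribute nonnegative terms. Those in $[T-h,T+h]$ satisfy $\int_IK_h(X_i-x)\,\mathrm dx\ge\int_{-2}^2K\ge3/4$. Since $T^2m=\sqrt m$,

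$$\int_I(\hat g_n-\bar g_n)\ge\frac{3\varepsilon\sqrt m}{512N}-6h\,\tau_h(1).$$

Moreover, $\varepsilon\sqrt m\,h^{1/r-1}=\eta^{3/2}\rho_n\ge N^{5/2}$. Hölder's inequality now gives

$$\|\hat g_n-\bar g_n\|_r\ge(6h)^{1/r-1}\int_I(\hat g_n-\bar g_n)\ge\frac{N^{3/2}}{1024}-\tau_h(1)\to\infty.\qquad\square$$

### A.5 Proof of Theorem 4

All limits below hold almost surely. We first show that $\bar g_n\to g^\circ$ uniformly on compact sets, and then verify (4).

*Step 1: continuity.* Choose continuous functions $0\le\psi_k\uparrow\mathbf 1_\Omega$ with compact supports in $\Omega$. The functions $\zeta_k=\int(1-\psi_k)f\,\mathrm dy_{-j}$ are continuous and decrease to zero. By Dini's theorem, they do so uniformly on compact sets. The function $\int\psi_kw_zf\,\mathrm dy_{-j}$ is continuous and differs from $\gamma_z$ by at most $\zeta_k$. Hence $\gamma_z$ and $g^\circ$ are continuous.

*Step 2: the standard estimator.* We have

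$$\bar g_n(x)=\sum_z\hat\sigma_z\gamma_{n,z}(\hat\mu_z+\hat\sigma_zx),\qquad\gamma_{n,z}(u)=\frac1n\sum_i\mathbf 1\{Z_i=z\}K_{\hat\sigma_zh}(Y_{ij}-u).\tag{15}$$

Fix $z$. Put $t_n=\hat\sigma_zh_n$ and $\Gamma_n[\phi](u)=n^{-1}\sum_i\phi(Y_i)K_{t_n}(Y_{ij}-u)$.

Condition on the data and the current iterate. As $I$ ranges over intervals, there are at most $n^2$ nonempty sets $\{i:Y_{ij}\in I\}$. Let $N_I$ be the cardinality of such a set. By Hoeffding's inequality,

$$\Big|\sum_{i:\,Y_{ij}\in I}\big(\mathbf 1\{Z_i=z\}-\hat w_z(Y_i)\big)\Big|\le\sqrt{2N_I\log n}$$

holds for all $I$, outside an event of probability at most $2n^{-2}$. By the Borel–Cantelli lemma it holds for all large $n$. For each $\eta>0$, the right side is at most $\eta N_I+\eta^{-1}\log n$. Using (11), we get

$$|\gamma_{n,z}-\Gamma_n[\hat w_z]|\le\eta\,\Gamma_n[1]+\frac{\|K\|_\infty\log n}{\eta nt_n}.$$

For fixed $k$ and large $n$, we also have $|\hat w_z-w_z|\le\eta+1-\psi_k$ on $\Omega$. Therefore

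$$|\gamma_{n,z}-\Gamma_n[w_z]|\le2\eta\,\Gamma_n[1]+\Gamma_n[1-\psi_k]+o(1).$$

By Step 1, Lemma 3 applies with $A_i=\phi(Y_i)$ to each of the countably many functions $\phi=1$, $w_z$ and $1-\psi_k$. Thus $\Gamma_n[\phi]\to\int\phi f\,\mathrm dy_{-j}$ uniformly on compact sets. Letting $n\to\infty$, then $\eta\to0$ and $k\to\infty$, shows that $\gamma_{n,z}\to\gamma_z$ uniformly on compact sets. By (15), $\bar g_n\to g^\circ$ uniformly on compact sets, and in $L^1$ by Scheffé's lemma.

*Step 3: verification of (4).* The function $\bar g_n$ is the density of $X-h\xi$, where $X$ has law $P_n$ and $\xi$ is independent of $X$ with density $K$. Since $h\to0$, the laws $P_n$ converge weakly to the law with density $g^\circ$.

Let $\Phi=(q_{g^\circ})_+^2$. On each tail, $\Phi$ either vanishes or is asymptotic to a positive multiple of $1$, $x^2$ or $x^4$. Hence $1+\Phi((y-\mu)/\sigma)$ and $1+\Phi(y)$ are within a constant factor of each other, uniformly over $y\in\mathbf R$ and over $(\mu,\sigma)$ in any compact subset of $\mathbf R\times(0,\infty)$. Now

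$$\sum_z\int\Phi\Big(\frac{y-\mu_z}{\sigma_z}\Big)\gamma_z(y)\,\mathrm dy=\int\Phi g^\circ<\infty,$$

and $\sum_z\gamma_z$ is the density of $Y_{1j}$. So $E\Phi(Y_{1j})<\infty$.

The same comparison gives $\Phi(X_i)\le C\{1+\Phi(Y_{ij})\}$ for all $i\le n$ and large $n$. By the strong law of large numbers,

$$\lim_{R\to\infty}\limsup_nP_n(\Phi\mathbf 1\{\Phi>R\})=0.$$

Together with weak convergence, this gives $P_n\Phi\to\int\Phi g^\circ$. Theorem 2(i) and Step 2 now prove the first assertion.

At the true values, $w_zf=\pi_zf_z$, so $\sigma_z\gamma_z(\mu_z+\sigma_zx)=\pi_zg_j(x)$ almost everywhere, and everywhere by continuity. Thus $g^\circ=g_j$. This density satisfies (C), and Proposition 1(b) gives the second assertion. □

*The bandwidth rule.* Let $Q_n$ be the empirical distribution of $Y_{1j},\dots,Y_{nj}$. For every Borel set $B$, we have $P_n(B)\le\sum_zQ_n(\hat\mu_z+\hat\sigma_zB)$. By Assumption 3 and the Glivenko–Cantelli theorem, there are $\alpha,R>0$ such that, for large $n$, $P_n$ gives mass less than $1/4$ to the complement of $[-R,R]$ and to every interval of length $\alpha$. The interquartile range then lies in $[\alpha,2R]$, and the standard deviation is at least $\alpha/4$. The bandwidth is therefore of exact order $n^{-1/5}$ almost surely. □
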